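# Learning Transformation Models from Censored Data: One Side Is Easy, Two Sides Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational complexity of learning a transformation model $T=h(w_0^TX+\varepsilon)$ from censored failure times. The transformation, the noise law and the covariate law are unknown, and the censoring may depend on the covariates in an arbitrary way. The answer depends on the type of censoring.

Under right or left censoring, a perceptron-type algorithm finds a linear utility whose concordance is within $\delta$ of the best achievable by any function. Its cost is polynomial in $1/\delta$ and in a Lipschitz constant of the transformation, and its sample size does not depend on the dimension. The same holds for double censoring if all left censoring times precede all right censoring times.

When the two kinds of censoring times may interleave, as in general double or interval censoring, the problem is at least as hard as learning parity with noise. This remains true for uniform binary covariates, a known noise law and Lipschitz constant one, on a family of models that polynomially many observations identify.

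**Keywords:** transformation models, survival analysis, concordance index, covariate-dependent censoring, learning parity with noise

## 1. Introduction

A transformation model describes a failure time by a utility function, which ranks the subjects, and a monotone transformation, which fixes the time scale. Particular noise laws give the proportional hazards and proportional odds models. Van Belle, Pelckmans, Suykens, and Van Huffel (2011) proposed to learn such models efficiently without specifying the noise law. Their method, MINLIP, rests on two theses. The first is that the Lipschitz constant of the transformation plays the part that the margin plays in classification. The second is that all types of censoring can be treated alike, by discarding pairs that cannot be compared. Their consistency analysis covers noiseless, uncensored data.

With noise and censoring, earlier guarantees give up either generality or efficiency. The partial likelihood of Cox (1972) is log-concave and tolerates covariate-dependent censoring, but it fixes the noise law. The rank estimators of Han (1987) and Khan and Tamer (2007) leave the noise law free, but require the global maximizer of a step function. The Isotron (Kalai and Sastry, 2009; Kakade et al., 2011) is efficient, but needs a response whose mean is monotone in the utility. Covariate-dependent censoring destroys that property.

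We ask whether any efficient method can do without a model for both the noise and the censoring. Table 1 gives the answer. The first thesis is correct for one-sided censoring, although we establish it with a new algorithm and not with MINLIP. The second fails in the worst case for every polynomial-time method, under the standard assumption that learning parity with noise (LPN) is hard.

| Covariate-dependent censoring | Task | Complexity | Result |
|---|---|---|---|
| right, left, or separated double | ranking | polynomial | Theorem 1 |
| right | survival curves | polynomial | Theorem 2 |
| general double or interval | ranking, survival curves, testing one covariate | LPN-hard | Theorem 3 |

*Table 1: Summary of the results.*

To our knowledge, neither a polynomial-time guarantee nor a hardness result of this kind was known. The contribution is theoretical. The exponents in our bounds are large, and we have not optimized them.

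Section 2 introduces the model and the ranking criterion. Section 3 gives the algorithm and Section 4 the lower bound. Each of these two sections ends with a comparison with earlier work. The Appendix treats the estimation of survival curves.

## 2. Transformation Models and Censored Comparisons

Random variables are written in capitals, and primes denote independent copies. We put $\operatorname{sign}(0)=0$ and $a_-=\max(-a,0)$. The covariates may lie in $\mathbb R^d$ or in a separable Hilbert space.

**Definition 1 (Censored Transformation Model)** *Let $h:\mathbb R\to\mathbb R$ be nondecreasing. A subject with covariates $X$ has utility $U=w_0^TX$ and failure time*
$$T=h(U+\varepsilon).$$
*The subject also has a window $W=[C^-,C^+]$, with $-\infty\le C^-\le C^+\le\infty$. The law of $(X,W)$ is arbitrary, and $\varepsilon$ is independent of $(X,W)$. One observes $X$ and the record*
$$I=\begin{cases}(-\infty,C^-] & \text{if } T\le C^- \quad\text{(left censored)},\\ \{T\} & \text{if } C^-<T\le C^+,\\ (C^+,\infty) & \text{if } T>C^+\quad\text{(right censored)}.\end{cases}$$
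*The recorded time $Y$ is $C^-$, $T$ or $C^+$, respectively.*

This is double censoring in the sense of Turnbull (1974), under the usual assumption that failure and censoring are independent given $X$. Replacing $\{T\}$ by $(C^-,C^+]$ gives interval censored data in the format of Van Belle et al. (2011, Section 5.3).

**Definition 2 (Separated Censoring)** *The censoring is separated if $C^-\le t_0\le C^+$ almost surely, for a known $t_0\in[-\infty,\infty]$.*

Right censoring is the case $t_0=-\infty$, and left censoring is the case $t_0=\infty$.

For an interval $W$, define
$$s_W(y,y')=\begin{cases}1&\text{if } y'\le t<y\text{ for some }t\in W,\\ -1&\text{if } y\le t<y'\text{ for some }t\in W,\\ 0&\text{otherwise.}\end{cases}$$
This function is antisymmetric and nondecreasing in $y$. The *comparison* of two subjects is $S=s_{W\cap W'}(T,T')$.

**Definition 3 (Concordance)** *The concordance of a real-valued score $v$, and its excess risk, are*
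$$\mathcal C(v)=E\big[S\operatorname{sign}(v(X)-v(X'))\big],\qquad \mathcal E(v)=\sup_{\tilde v}\mathcal C(\tilde v)-\mathcal C(v).$$
*The supremum is over all measurable scores. A vector $w$ is identified with the score $w^Tx$.*

Under separated censoring, $S\ne0$ exactly when the two records are disjoint. Indeed, a time in $W\cap W'$ that separates $T$ from $T'$ separates the records. Conversely, if $I$ lies to the left of $I'$, then $\max(T,C^-,C'^-)$ is such a time. So $S$ is observable, and the c-index of Harrell et al. (1984), with tied scores counted as one half, equals
$$\tfrac12+\frac{\mathcal C(v)}{2P(S\neq 0)}.$$

Write $F_u(t)=P(h(u+\varepsilon)\le t)$, which is nonincreasing in $u$. Put
$$B_W(u,u')=E\,s_W\big(h(u+\varepsilon),h(u'+\varepsilon')\big),\qquad D_W(u,u')=\sup_{t\in W}|F_u(t)-F_{u'}(t)|,$$
with $D_\emptyset=0$. The next lemma quantifies the sign property behind the estimator of Khan and Tamer (2007).

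**Lemma 1 (Comparisons Measure Distance)** *If $u\ge u'$, then*
$$D_W(u,u')^2\le B_W(u,u')\le 2D_W(u,u').$$

**Proof** Exchanging $\varepsilon$ and $\varepsilon'$ gives
$$2B_W(u,u')=E\big[s_W(h(u+\varepsilon),h(u'+\varepsilon'))-s_W(h(u'+\varepsilon),h(u+\varepsilon'))\big].$$
The integrand is nonnegative by monotonicity. For $t\in W$, it equals 2 when both noise terms lie in $\{e:h(u'+e)\le t<h(u+e)\}$. This set has probability $F_{u'}(t)-F_u(t)$, which proves the lower bound.

For fixed $y'$, the sets $\{y:s_W(y,y')=1\}$ and $\{y:s_W(y,y')=-1\}$ are nested unions of half-lines $(t,\infty)$ and $(-\infty,t]$, respectively, with $t\in W$. The probability of each under $F_u$ and $F_{u'}$ differs by at most $D_W(u,u')$. Since $B_W(u',u')=0$, the upper bound follows. ∎

Let $A=E[S\mid X,X']$. By Lemma 1, $A=|A|\operatorname{sign}(U-U')$. Hence $w_0$ maximizes $\mathcal C$ under every type of censoring, and
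$$\mathcal E(v)=E\big[|A|\,\big(1-\operatorname{sign}(U-U')\operatorname{sign}(v(X)-v(X'))\big)\big].\tag{1}$$

The weight of the pairs with small margin is measured by
$$\Gamma(\rho)=E\big[D_{\mathbb R}(U,U')\,1\{|U-U'|\le\rho\}\big].$$
This tends to zero with $\rho$ in every model.

**Lemma 2 (The Lipschitz Constant as a Margin)** *If $Z=U+\varepsilon$ has a density bounded by $L$, then $\Gamma(\rho)\le3L\rho$.*

**Proof** Let $\alpha$ be the supremum of the probabilities that $U$ lies in a closed interval of length $2\rho$. Define $\alpha'$ likewise for $\varepsilon$ and length $\rho$. By independence, $\alpha\alpha'\le3L\rho$. Moreover $P(|U-U'|\le\rho)\le\alpha$, and $D_{\mathbb R}(u,u')\le\alpha'$ whenever $|u-u'|\le\rho$. ∎

If $h$ is strictly increasing and $F_T$ is the marginal distribution function of $T$, then $F_T\circ h$ is the distribution function of $Z$. So $L$ is the Lipschitz constant of the transformation when time is measured in quantiles. The hypothesis also holds whenever the noise density is bounded by $L$.

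## 3. A Polynomial-Time Approach to Separated Censoring

In this section the censoring is separated, $\|w_0\|\le1$, and the support of $X$ has diameter at most 1. We first give a criterion for a ranking to be nearly optimal, and then an algorithm that meets it.

### 3.1 The Nested Case

Call the windows *nested* if, of any two, one contains the other. This holds for right censoring and for left censoring.

Fix a vector $w$ and an offset $\theta$, and assign $x$ to the *cell* $\lfloor w^Tx+\theta\rfloor$. Let $\pi_b$ be the probability of cell $b$. We ignore cells of probability zero. Write $E_{bb'}$ for the expectation over two independent subjects drawn from cells $b$ and $b'$, and put
$$H_b=E_{bb}[S(U-U')],\qquad H=\sum_b\pi_bH_b,$$
$$\mu_{bb'}=\operatorname{sign}(b-b')\,E_{bb'}[S],\qquad \Phi=\sum_{b,b'}\pi_b\pi_{b'}(\mu_{bb'})_-.$$
Thus $H\ge0$ measures heterogeneity within cells, and $\Phi\geq 0$ measures how far pairs of cells are wrongly ordered on average.

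**Lemma 3 (From Near Ties to All Pairs)** *If the windows are nested, then for every $\rho>0$*
$$\mathcal E(w)\le4\Gamma(\rho)+13\,(H/\rho)^{1/3}+2\Phi .$$

**Proof** Fix cells $b,b'$. Draw $(U_1,W_1),(U_2,W_2)$ from $b$ and $(U_1',W_1'),(U_2',W_2')$ from $b'$, all independently. Put
$$V_1=B_{W_1\cap W_1'}(U_1,U_1')\,1\{U_1-U_1'>\rho\},\qquad V_2=B_{W_2\cap W_2'}(U_2',U_2)\,1\{U_2'-U_2>\rho\}.$$
Let $\Delta=D_{W_1\cap W_2}(U_1,U_2)\,1\{|U_1-U_2|>\rho\}$, and define $\Delta'$ in the same way from the two subjects of $b'$. We claim that
$$\min(V_1,V_2)\le2(\Delta+\Delta').\tag{2}$$

We may assume that $V_1$ and $V_2$ are positive. By symmetry we may also assume that $W=W_1\cap W_1'$ is contained in $W_2\cap W_2'$, and hence in all four windows. There are three cases.

- If $U_1-U_2\le\rho$, then $U_2'>U_1$, so $[U_1',U_1]\subset[U_1',U_2']$.
- If $U_2'-U_1'\le\rho$, then $U_2<U_1'$, so $[U_1',U_1]\subset[U_2,U_1]$.
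- Otherwise $[U_1',U_1]\subset[U_1',U_2']\cup[U_2,U_1]$, because $U_2<U_2'$.

In each case the covering intervals are longer than $\rho$. As $F_u(t)$ is monotone in $u$, we get $D_W(U_1,U_1')\le\Delta+\Delta'$. Lemma 1 now gives (2).

Let $p_{bb'}=\min(EV_1,EV_2)$. The variables $V_1,V_2$ are independent and lie in $[0,1]$. Applying Cauchy–Schwarz to $V_1V_2=\min(V_1,V_2)\max(V_1,V_2)$ gives
$$(EV_1\,EV_2)^2\le E[\min(V_1,V_2)^2]\,(EV_1+EV_2).$$
Hence $p_{bb'}^3\le2E[\min(V_1,V_2)^2]$. The lower bound of Lemma 1 gives $E\Delta^2\le H_b/\rho$ and $E\Delta'^2\le H_{b'}/\rho$. By (2), $p_{bb'}^3\le16(H_b+H_{b'})/\rho$. Jensen's inequality then yields
$$\sum_{b,b'}\pi_b\pi_{b'}\,p_{bb'}\le(32H/\rho)^{1/3}.\tag{3}$$

Now put
$$a^>=E_{bb'}[|A|1\{U>U'\}],\quad a^<=E_{bb'}[|A|1\{U<U'\}],\quad \gamma_{bb'}=E_{bb'}[|A|1\{|U-U'|\le\rho\}].$$
If $b\ne b'$, the conditional expectation of the integrand of (1) is
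$$a^>+a^<-\mu_{bb'}=2\min(a^>,a^<)+2(\mu_{bb'})_-\le2p_{bb'}+2\gamma_{bb'}+2(\mu_{bb'})_-.$$
If $b=b'$, then $a^>=a^<=p_{bb}+\gamma_{bb}/2$, and the conditional expectation is at most $4p_{bb}+2\gamma_{bb}$. By Lemma 1, the average of $\gamma_{bb'}$ is at most $2\Gamma(\rho)$. Averaging over $b,b'$ and using (3) with $4\cdot32^{1/3}<13$ completes the proof. ∎

### 3.2 The Separated Case

A separated window has two sides, $W^-=[C^-,t_0]$ and $W^+=[t_0,C^+]$. Each side forms a nested family. The record for either side is a function of $I$, so the corresponding comparisons $S^-$ and $S^+$ are observable. Define $A^\pm$ and $\mathcal E^\pm$ from them.

Two failure times are separated on both sides exactly when $t_0$ separates them. Therefore $S=S^-+S^+-s_{\{t_0\}}(T,T')$. By Lemma 1, the conditional means of all four comparisons have the sign of $U-U'$ or vanish. Hence $|A|\le|A^-|+|A^+|$, and (1) gives
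$$\mathcal E\le\mathcal E^-+\mathcal E^+.\tag{4}$$

In the algorithm below, a subject from a given cell is obtained by reading fresh observations until one falls in that cell.

**Algorithm 1.** The inputs are $N$ and $\delta$, where $1/\delta$ is a positive integer. Start from $w_1=0$. For $k=1,\dots,N$:

1. Choose a side and an offset $\theta_k\in[0,1)$ uniformly at random. In this round use the cells $\lfloor w_k^Tx+\theta_k\rfloor$, and let $S$ denote comparisons on the chosen side.
2. *Tie step.* Draw a subject, and a second one from the same cell. Put $G_1=S\,(X-X')$.
3. *Order step.* Draw two new subjects, with cells $b$ and $b'$. If $b\ne b'$, draw $\delta^{-2}$ further pairs from these two cells, and let $\hat\mu$ be the mean of $\operatorname{sign}(b-b')S$ over those further pairs. If $b\neq b'$ and $\hat\mu<0$, use the first pair of this step to form
$$G_2=\frac{S\,(X-X')}{\max(|w_k^T(X-X')|,\ \delta)}.$$
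Otherwise put $G_2=0$.
4. Put $w_{k+1}=w_k+\delta^2(\delta G_1+G_2)$.

Return $(\hat w,\hat\theta)=(w_k,\theta_k)$ for a uniformly random $k\le N$.

**Theorem 1 (Ranking in Polynomial Time)** *Let $0<\rho\le1$ and $N=\lceil10\rho^{-2}\delta^{-9}\rceil$. For every transformation model with separated censoring, normalized as above,*
$$E\,\mathcal E(\hat w)\le8\Gamma(\rho)+46\delta .$$
*The expected number of observations and vector operations is $O(\rho^{-3}\delta^{-14})$. In particular, if $Z$ has a density bounded by $L\ge1$, the choice $\rho=\delta/L$ gives $E\,\mathcal E(\hat w)\le70\delta$ at cost $O(L^3\delta^{-17})$.*

**Proof** Let $\bar H_k$ and $\bar\Phi_k$ be the expected values of $H$ and $\Phi$ for the cells and side of round $k$.

*Progress along $w_0$.* By definition, $E[w_0^TG_1]=\bar H_k$. Given the round's cells and side and the covariates of the first pair, $\hat\mu$ is independent of that pair's comparison. Lemma 1 therefore gives $E[w_0^TG_2]\ge0$. Hence
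$$E[w_0^Tw_{N+1}]\ge\delta^3\sum_{k\le N}\bar H_k.\tag{5}$$

*Growth of the norm.* In the tie step, $\|G_1\|\le1$ and $|w_k^TG_1|\le1$. In the order step, write $\omega=|w_k^T(X-X')|$. Given $w_k$ and the pair, the random offset makes $b\ne b'$ with probability $\min(1,\omega)$. Thus
$$E\|G_2\|^2\le E\frac{\omega}{\max(\omega,\delta)^2}\le\frac1\delta .$$
For the same reason, the event $\{b\ne b',\ \omega<\delta\}$ has probability at most $\delta$. Set $\hat\mu=0$ when $b=b'$. Then $w_k^TG_2$ equals $1\{\hat\mu<0\}\operatorname{sign}(b-b')S$ outside this event, and differs from it by at most 1 on the event.

Checking both signs of $\mu_{bb'}$ shows that
$$1\{\hat\mu<0\}\,\mu_{bb'}\le-(\mu_{bb'})_-+|\hat\mu-\mu_{bb'}|.$$
Since $E|\hat\mu-\mu_{bb'}|\le\delta$, we obtain $E[w_k^TG_2]\le2\delta-\bar\Phi_k$. Consequently
$$E\|w_{k+1}\|^2-E\|w_k\|^2\le2\delta^2(3\delta-\bar\Phi_k)+2\delta^4(\delta^2+1/\delta)\le2\delta^2(5\delta-\bar\Phi_k).$$

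*Conclusion.* Summing over the rounds gives
$$\frac1N\sum_{k\le N}\bar\Phi_k\le5\delta,\qquad \max_{k\le N+1}E\|w_k\|^2\le10\delta^3N .$$
By (5) and $\|w_0\|\le1$,
$$\frac1N\sum_{k\le N}\bar H_k\le\Big(\frac{10}{\delta^3N}\Big)^{1/2}\le\rho\delta^3.\tag{6}$$
By Lemma 3 and Jensen's inequality, the expected excess risk of $\hat w$ on a uniformly chosen side is at most $4\Gamma(\rho)+13\delta+10\delta$. Inequality (4) doubles this bound.

Round $k$ has at most $\|w_k\|+2$ cells. The expected wait for the cell of a random subject is $\sum_b\pi_b/\pi_b$, the number of cells. Since $E\|w_k\|=O(\rho^{-1}\delta^{-3})$, each round costs $O(\rho^{-1}\delta^{-5})$ in expectation. The last assertion follows from Lemma 2. ∎

The concordance can be estimated on held-out pairs. Repeating the algorithm and keeping the best output therefore gives a bound that holds with high probability.

### 3.3 Kernels and Prediction

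Each iterate is a linear combination of at most $4N$ observed covariate vectors, and only inner products are needed. Theorem 1 therefore covers utilities of bounded norm in the feature space of any bounded Mercer kernel.

The cells also solve the reconstruction problem. A Kaplan–Meier curve for a pooled population is in general biased when censoring depends on the covariates. Within the cells found by Algorithm 1 this bias is small, even though the censoring may still vary arbitrarily inside a cell.

**Theorem 2 (Survival Curves in Polynomial Time)** *Suppose that the data are right censored and the noise density is bounded by $L\ge1$. Run Algorithm 1 as in Theorem 1 with $\rho=\delta/L$, and draw $\lceil L\delta^{-6}\rceil$ further observations. Let $1-\hat F(\cdot\mid x)$ be the Kaplan–Meier estimator computed from those in the cell $\lfloor\hat w^Tx+\hat\theta\rfloor$, with $\hat F=0$ if there are none. Then, for a new subject,*
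$$E\sup_{t\le Y}|\hat F(t\mid X)-F_U(t)|=O(\delta^{1/3}),$$
*with an absolute constant.*

The proof is in Appendix A.

### 3.4 Comparison with Other Methods

Rank correlation objectives have been optimized by smoothing (Song et al., 2007) and by mixed integer programming (Shin and Todorov, 2021). Neither route has a polynomial bound for reaching the global optimum. Nowak-Vila et al. (2023) bound the excess c-index through surrogate losses. Weighting by inverse censoring probabilities would require the law of $W$ given $X$, which is unrestricted here.

Censored comparisons resemble labels of a halfspace in $X-X'$ with Massart noise, at rates that may reach $1/2$. Efficient Massart learners compete with the largest noise rate, which is uninformative in this setting. Competing with the optimal error is hard for statistical query algorithms in general (Chen et al., 2020). The usual strong transitivity and triangle conditions on preferences also fail, because a subject censored at the outset ties with everybody. Lemma 3 supplies the missing structure from the nesting of the windows.

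Several ingredients are borrowed. The two potentials are those of the perceptron (Novikoff, 1962). Updates from a band around the current hyperplane appear in Diakonikolas et al. (2020) and Chen et al. (2020). Inverse-margin weights appear in the latter paper and in Chandrasekaran et al. (2025). Local Kaplan–Meier estimation goes back to Beran (1981).

## 4. Hardness of Double and Interval Censoring

For $w\in\{0,1\}^d$ and $x\in\mathbb Z^d$, write $\chi_w(x)=(-1)^{w^Tx}$. Fix a rational $\beta\in(0,1)$. A *noisy parity example* is a pair $(\xi,\ell)$, where $\xi$ is uniform on $\{0,1\}^d$, $\ell\in\{-1,1\}$, and $E[\ell\mid\xi]=\beta\chi_w(\xi)$.

**Assumption (LPN)** *No randomized polynomial-time algorithm distinguishes, with advantage at least $1/3$ for all large $d$, between noisy parity examples for a uniformly random $w$ and examples whose labels are independent fair signs.*

This is equivalent to the hardness of finding $w$ (Blum et al., 1993; Katz and Shin, 2006). Below, learners may output any function that can be evaluated in polynomial time. Constants may depend on $\beta$.

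**Theorem 3 (Two Sides Are Hard)** *For each $d\ge2$ there are censored transformation models $P_w$, $w\in\{0,1\}^d$, and a number $\delta_d=\Theta(d^{-11})$ with the following properties.*

1. *$X$ is uniform on $\{0,1\}^d$, $U=w^TX$, and $h$ is strictly increasing and 1-Lipschitz. The noise law does not depend on $w$. After rescaling to the normalization of Section 3, the noise density is at most 1.*
2. *Every record is left or right censored, so the data are at once doubly censored and interval censored.*
3. *The vector $w$ can be recovered with probability $0.99$ from $O(d^9)$ observations.*
4. *Under LPN, no polynomial-time algorithm does any of the following for all large $d$:*
   - *(a) for every $w$, output with probability at least $2/3$ a score $v$ with $\mathcal E(v)\le\delta_d$;*
   - *(b) for every $w$, output with probability at least $2/3$ a function $\hat F$ with $E|\hat F(Y\mid X)-F_U(Y)|\le\delta_d$;*
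   - *(c) for uniformly random $w$, decide whether the first covariate affects $T$ with success probability $1/2+1/\mathrm{poly}(d)$.*

The construction uses the fact that a left censored record hides $C^+$, while a right censored record hides $C^-$. Suppose that $T$ has no mass between two consecutive inspection times. A window spanning this gap puts its left censored records at the earlier time and its right censored records at the later one. We use such windows to cancel the linear effect of $U$ on the data. Which gaps are empty depends on the parity of $U$, and all remaining information about $w$ is multiplied by this parity.

### 4.1 The Models

Put
$$M=8d^2,\qquad K=\lceil256d^5/\beta\rceil,\qquad \lambda=\frac1{4K},\qquad \tau_j=\frac j{2M}\quad(0\le j\le M).$$
Note that $\lambda\le\beta/(1024d^5)\le1/(4096d^3)$.

**The transformation.** Let $z_0,\dots,z_M\in\mathbb Z^d$ be the following path with unit steps. For $i=1,\dots,d$ in turn, it goes from $0$ to $2de_i$, then to $-2de_i$, and back to $0$. Thus $\sum_jz_j=0$. Let $n_j$ be the number of steps in a negative direction among the first $j$, and put
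$$g_j=n_j+w^Tz_j .$$
Each increment of $g$ is a coordinate of $w$ or one minus a coordinate. So $g$ rises from $0$ to $4d^2$ in steps of 0 or 1.

Let $h$ interpolate the values $h(g_j+\tau_j)=\tau_j$ linearly, with slope 1 outside their range. It is strictly increasing and 1-Lipschitz.

**The noise.** Let $\varepsilon=2J-\zeta$, where $J$ is uniform on $\{-K+1,\dots,K\}$ and $\zeta$ is independent and uniform on $[0,1/2]$. Its density is at most $4\lambda$.

Fix $x$, and write $u=w^Tx$ and $\sigma_j=(-1)^{g_j-u}$. Almost surely, $T\le\tau_j$ if and only if $2J\le g_j-u$. Therefore
$$f_j:=F_u(\tau_j)=\frac12+2\lambda\Big\lfloor\frac{g_j-u}2\Big\rfloor=\frac12+\lambda\Big(g_j-u-\frac12\Big)+\frac\lambda2\sigma_j.\tag{7}$$
In particular $f_j\in[1/4,3/4]$, and
$$\sigma_j=1\quad\Longrightarrow\quad f_{j+1}=f_j.\tag{8}$$

**The windows.** Define a probability vector $(m_0,\dots,m_M)$, depending on $x$, as follows. Give each index the mass $1/(2(M+1))$. For each $i$, add $x_i/(2d)$ at the index where $z_j=2de_i$. Put the remaining mass at $j=0$. Then
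$$m_j\ge\frac1{18d^2},\qquad\sum_jm_jz_j=x .$$
The vectors $c_j=\sum_{l\le j}m_l(z_l-x)$ thus satisfy $\|c_j\|_1\le3d$ and $c_M=0$. For $0\le j<M$, put
$$\bar r_j=\lambda(4d-w^Tc_j)\in[d\lambda,7d\lambda],\qquad r_j=(1+\sigma_j)\bar r_j,\qquad q_j=\frac{r_j}{f_j(1-f_j)}.$$
Let all three quantities be zero for $j=-1$ and $j=M$. Finally, for $0\le j\le M$, put
$$a_j=m_j-q_jf_j-q_{j-1}(1-f_j).$$
Given $X=x$, the window is $[\tau_j,\tau_j]$ with probability $a_j$ and $[\tau_j,\tau_{j+1}]$ with probability $q_j$. It is drawn independently of $\varepsilon$, as Definition 1 requires.

**Lemma 4 (Law of the Records)** *These numbers form a probability distribution, and $a_j\ge\underline a:=1/(36d^2)$. Almost surely every record is left or right censored. Given $X=x$, we have $Y=\tau_j$ with probability $m_j$, and the record is $(-\infty,\tau_j]$ with probability*
$$\alpha_j=m_jf_j+r_j-r_{j-1}.\tag{9}$$

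**Proof** By (8), $f_{j+1}=f_j$ whenever $q_j>0$. Hence
$$\sum_ja_j=1-\sum_jq_jf_j-\sum_jq_j(1-f_j)=1-\sum_jq_j,$$
and
$$a_j=m_j-\frac{r_j}{1-f_j}-\frac{r_{j-1}}{f_j}\ge\frac1{18d^2}-112d\lambda\ge\frac1{36d^2}.$$
The same fact shows that $P(C^-<T\le C^+)=0$.

The records $(-\infty,\tau_j]$ and $(\tau_j,\infty)$ have probabilities $(a_j+q_j)f_j$ and $(a_j+q_{j-1})(1-f_j)$. Their sum is $m_j$. The first equals $m_jf_j+(q_j-q_{j-1})f_j(1-f_j)$, which is (9). ∎

### 4.2 Simulation from Noisy Parities

**Lemma 5 (Simulation)** *There is a polynomial-time randomized map, not depending on $w$, that turns a noisy parity example for $w$ into an observation from $P_w$.*

**Proof** Let $\iota_j=1\{j=0\}-1\{j=M\}$. Since $c_M=0$, for all $0\le j\le M$ we have
$$\bar r_j-\bar r_{j-1}=4d\lambda\,\iota_j-\lambda m_j\,w^T(z_j-x).$$
Substitute this and (7) into (9), using $g_j-u=n_j+w^T(z_j-x)$. The two terms in $w^T(z_j-x)$ cancel, leaving
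$$\frac{\alpha_j}{m_j}=p_j+\sigma_j\Big(\frac\lambda2+\frac{\bar r_j}{m_j}\Big)-\sigma_{j-1}\frac{\bar r_{j-1}}{m_j},\qquad p_j=\frac12+\lambda\Big(n_j-\frac12\Big)+\frac{4d\lambda\,\iota_j}{m_j}.\tag{10}$$
The term in $\sigma_{j-1}$ is absent for $j=0$. The number $p_j$ does not depend on $w$, and $|p_j-1/2|\le76d^3\lambda\le1/4$.

We now expand the other terms in parities. First, $\sigma_j=(-1)^{n_j}\chi_w(z_j)\chi_w(x)$, and $z_j$ has at most one nonzero coordinate. Second, the $i$th coordinate of $w$ is $(1-\chi_w(e_i))/2$. So $\bar r_j$ is a linear combination of $1,\chi_w(e_1),\dots,\chi_w(e_d)$ whose coefficients are free of $w$ and have absolute sum at most $7d\lambda$.

Let $\mathcal Y$ be the set of vectors in $\{0,1\}^d$ with at most two ones, so that $|\mathcal Y|\le d^2$. Then (10) becomes
$$\frac{\alpha_j}{m_j}=p_j+\chi_w(x)\sum_{y\in\mathcal Y}\kappa_{j,y}\,\chi_w(y),\qquad\sum_y|\kappa_{j,y}|\le\frac\lambda2+14d\lambda\cdot18d^2\le253d^3\lambda,$$
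where the $\kappa_{j,y}$ can be computed from $x$ alone.

Given $(\xi,\ell)$, choose $y\in\mathcal Y$ uniformly and set $x=\xi\oplus y$. Draw $j$ with probability $m_j$. Output $x$ together with the record $(-\infty,\tau_j]$ with probability
$$p_j+|\mathcal Y|\,\kappa_{j,y}\,\ell/\beta,$$
and with the record $(\tau_j,\infty)$ otherwise. This is a valid probability, since $253d^5\lambda/\beta\le1/4$.

The vector $x$ is uniform and independent of $y$, and $E[\ell\mid x,y]=\beta\chi_w(x)\chi_w(y)$. Given $x$ and $j$, the record is therefore left censored with probability $\alpha_j/m_j$. By Lemma 4, the output has the required law. ∎

All these probabilities are rational, so fair coins implement the map up to exponentially small error.

### 4.3 Proof of Theorem 3

*Items 1 and 2.* Dividing $X$ and $w$ by $\sqrt d$, and the noise by $d$, gives the normalization of Section 3. The noise density is then at most $4\lambda d\le1$. The other assertions were shown in Section 4.1.

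*Item 3.* By (10), $\alpha_0=m_0p_0+\chi_w(x)(\lambda m_0/2+\bar r_0)$, with $\bar r_0\ge d\lambda$. Two distinct parities disagree on half of the cube, and there the two values of $\alpha_0$ differ by at least $2d\lambda$. So the laws of one observation under two distinct models are at total variation distance at least $d\lambda$. Their Hellinger affinity is then at most $(1-d^2\lambda^2)^{1/2}$. With $n$ observations, maximum likelihood over the family errs with probability at most $2^d\exp(-nd^2\lambda^2/2)$. Thus $n=O(d^9)$ suffices.

*Items 4(a) and 4(b).* Put
$$n=\lceil32d/\beta^4\rceil,\qquad\delta_d=\frac{\lambda\underline a^2}{40n^2}.$$
Call a score *good* if, for $2n$ independent uniform points, with probability at least $39/40$ it strictly and correctly orders every pair with different utilities. We show that either task yields a good score.

The sequence $g_j$ takes the values 0 and 1, and $\lfloor-u/2\rfloor+\lfloor(1-u)/2\rfloor=-u$. By (7), for integers $d\ge u>u'\ge 0$,
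$$\sum_j\big(F_{u'}(\tau_j)-F_u(\tau_j)\big)\ge2\lambda.\tag{11}$$

For (a), two subjects both have the window $[\tau_j,\tau_j]$ with conditional probability at least $\underline a^2$. Their comparison then has mean $F_{U'}(\tau_j)-F_U(\tau_j)$. By Lemma 1, no other pair of windows contributes with the opposite sign. Thus (11) gives $|A|\ge2\lambda\underline a^2$ whenever $U\ne U'$. By (1), a score with $\mathcal E(v)\le\delta_d$ fails on a given pair with probability at most $1/(80n^2)$. There are fewer than $2n^2$ pairs, so the score is good.

For (b), take $v(x)=-\sum_j\hat F(\tau_j\mid x)$. Since $m_j\ge2\underline a$, Markov's inequality gives
$$P\Big(\sum_j|\hat F(\tau_j\mid X)-F_U(\tau_j)|\ge\lambda\Big)\le\frac{\delta_d}{2\underline a\lambda}\le\frac1{80n}.$$
By (11) and a union bound over the $2n$ points, this score is good.

It remains to break LPN with a good score. Feed the learner with examples passed through Lemma 5, and obtain $v$. If the learner or its output exceeds the time bound, use a default value. Draw $2n$ fresh examples and sort them by $v(\xi)$, breaking ties without looking at the labels. Group them into $n$ consecutive pairs, and let $\Sigma$ be the sum over these pairs of the product of the two labels. Accept if $\Sigma\ge\beta^2n/2$.

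Suppose the examples are noisy parities. With probability at least $2/3-1/40$, the list is then sorted by $w^T\xi$. In that case at most $d$ pairs have unequal utilities. Given the points, $\Sigma$ is a sum of $n$ independent signs with mean at least $\beta^2(n-2d)\ge3\beta^2n/4$. If the labels are fair signs, the mean is zero. By Hoeffding's inequality, the threshold errs with probability at most $e^{-\beta^4n/32}\le e^{-d}$ in either case. The advantage exceeds $1/3$, contradicting LPN.

*Item 4(c).* Choose $z\in\{0,1\}^d$ uniformly and multiply each label by $\chi_z(\xi)$. Apply Lemma 5, run the algorithm, and add the first coordinate of $z$ to its answer modulo 2.

For noisy parities, the modified examples have the uniformly distributed secret $w\oplus z$. The result therefore equals the first coordinate of $w$ with probability $1/2+1/\mathrm{poly}(d)$. For fair labels, the modified examples are independent of $z$, so the result is a fair bit. Polynomially many repetitions distinguish the two cases. ∎

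### 4.4 Comparison with Other Lower Bounds

Fotakis et al. (2021) give efficient algorithms for coarse labels when the coarsening is independent of the example and sufficiently informative. They also prove NP-hardness for Gaussian mean estimation with non-convex cells. In Theorem 3 every record is a half-line, and the difficulty comes from the dependence of the hidden window on the covariates.

Zilberstein et al. (2026) show that the truncated Cox likelihood can have spurious local optima when the baseline hazard is unknown. That result concerns one objective function, whereas Theorem 3 concerns all efficient algorithms.

Shifting an example to insert a function of the secret, as in Lemma 5, is a device from key-dependent encryption (Applebaum et al., 2009).

## 5. Conclusions

Under one-sided or separated censoring, a transformation model can be learned in polynomial time with no model for the noise or the censoring. The Lipschitz constant of the transformation controls the cost, as a margin does. Under general double or interval censoring no such algorithm exists, unless noisy parities can be learned.

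The lower bound is a worst-case statement at inverse polynomial accuracy, and it uses a multimodal noise density. For a known log-concave density, the interval censored log-likelihood is concave in the weights and the thresholds (Pratt, 1981). The case of an unknown log-concave density remains open, as do the optimal exponents in Theorem 1.

## Appendix A. Estimation of Survival Curves

This appendix proves Theorem 2. We use two standard results.

First, the expected uniform error of an empirical distribution function based on $n$ observations is $O(n^{-1/2})$ (Massart, 1990).

Second, distribution functions $F,\hat F$ with cumulative hazards $\Lambda,\hat\Lambda$ satisfy Duhamel's equation (Gill and Johansen, 1990):
$$\hat F(t)-F(t)=\int_{(-\infty,t]}\big(1-\hat F(s-)\big)\prod_{(s,t]}(1-d\Lambda)\ d(\hat\Lambda-\Lambda)(s).\tag{12}$$

We also use an elementary bound. Let $\phi$ be a product of monotone functions with values in $[0,1]$. Then $\phi$ is a mixture of indicators of intervals. Hence, for $\Psi$ of bounded variation with $\Psi(-\infty)=0$,
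$$\Big|\int_{(-\infty,t]}\phi\,d\Psi\Big|\le2\sup_{s\le t}|\Psi(s)|.\tag{13}$$

**Proof of Theorem 2** Fix the cells and a new subject with utility $u$, censoring time $c$ and recorded time $y\le c$. Let $(U',T',C')$ be the utility, failure time and censoring time of a random subject in the same cell. Put
$$\mathsf N(t)=P(T'\le\min(t,C')),\qquad\mathsf R(t)=P(\min(T',C')\ge t).$$
Define $\mathsf N_u,\mathsf R_u$ in the same way, with $T'$ replaced by an independent variable with law $F_u$. On $(-\infty,c]$, both $|\mathsf N-\mathsf N_u|$ and $|\mathsf R-\mathsf R_u|$ are at most
$$e_1=E\,D_{(-\infty,\min(c,C')]}(u,U').$$

The density bound gives $D_W(u,u')\le L|u-u'|$. By Lemma 1, therefore, $D_W(u,u')^3\le L\,B_W(u,u')(u-u')$. The right side is chosen with probability $1/2$ in each round, so (6) bounds the expected value of $H$ for that side by $2\rho\delta^3$. Averaging over the cells and the new subject, and using Jensen's inequality, gives
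$$Ee_1\le(2L\rho\delta^3)^{1/3}\le2\delta.$$

Of the $n=\lceil L\delta^{-6}\rceil$ further observations, let $n_b$ fall in the subject's cell $b$. Let $\hat{\mathsf N},\hat{\mathsf R}$ be the empirical versions of $\mathsf N,\mathsf R$, taken as zero if $n_b=0$. Let $e_2$ be the larger of their uniform errors. Given $n_b$, the mean of $e_2$ is $O((n_b+1)^{-1/2})$. Moreover $E[1/(n_b+1)]\le1/(n\pi_b)$, and the expected number of cells is $O(L\delta^{-4})$. Jensen's inequality gives $Ee_2=O(\delta)$.

Put $e=e_1+e_2$ and $r=\mathsf R(y)$, and suppose that $e\le r/2$. Then $\hat{\mathsf R}$ and $\mathsf R_u$ are at least $r/2$ on $(-\infty,y]$. On this range, $\hat\Lambda=\int d\hat{\mathsf N}/\hat{\mathsf R}$ and $\Lambda=\int d\mathsf N_u/\mathsf R_u$ are the cumulative hazards of the Kaplan–Meier estimator and of $F_u$. By (13),
$$|\hat\Lambda-\Lambda|\le\int\Big|\frac1{\hat{\mathsf R}}-\frac1{\mathsf R_u}\Big|\,d\hat{\mathsf N}+\Big|\int\frac{d(\hat{\mathsf N}-\mathsf N_u)}{\mathsf R_u}\Big|\le\frac{4e}{r^2}+\frac{4e}r\le\frac{8e}{r^2}.$$
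Equations (12) and (13) now give
$$\sup_{t\le y}|\hat F(t)-F_u(t)|\le16e/r^2.$$
This bound holds trivially if $e>r/2$.

Within its cell, the new subject's recorded time has the law of $\min(T',C')$. Hence $P(\mathsf R(Y)\le r_0)\le r_0$ for every $r_0>0$. The expected error is thus at most $r_0+16\,Ee/r_0^2$. Taking $r_0=\delta^{1/3}$ completes the proof. ∎
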